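# Unavoidable Arbitrage in Model-based Pricing under Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data market can sell one trained model at many prices by adding noise to it. If the noise is independent across sales, buyers can average their purchases, so arbitrage-free prices must be subadditive in precision. In this paper, we ask which constraints remain when the broker may use *any* mechanism but cannot tell buyers apart. Buyers choose their own quadratic error functions and fix their purchases in advance. Their attacks are either unbiased or judged by worst-case error.

We first characterize the rotation-invariant, left-continuous prices that some mechanism makes arbitrage-free. Three elementary conditions are necessary and sufficient, and they allow arbitrarily fast growth in precision. Next, for a prediction at a point $q$ with error $\delta$, in dimension at least two, we show that the price $(\|q\|_r^2/\delta)^s$ can be made arbitrage-free exactly when $s\,|1-2/r|\le 1$. For every price with closed convex sublevel sets and every finite menu, we then give a semidefinite program that determines the least possible arbitrage within a factor of 11 in error, and that yields a matching Gaussian mechanism. Finally, for every family of norms, we determine the steepest power-law price that is possible with a constant slack in error.

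## 1 Introduction

Sellers of data and of machine learning (ML) models reach buyers with different budgets by offering versions of different quality. This works only if cheap versions cannot be assembled into an expensive one.

***Model-based Pricing.*** Chen, Koutris and Kumar [1] proposed to train a model once and to sell copies perturbed by Gaussian noise. Their main theorem states that a price is arbitrage-free if and only if it is monotone and subadditive in the precision, that is, the inverse variance. Li et al. [2] had found the same obstacle for linear queries. Subadditivity is costly. It stops the seller from charging a steep premium for accuracy, and it makes revenue maximization coNP-hard [1].

These results fix the mechanism, with independent noise for each sale, and then ask which prices are safe. But the broker also chooses the mechanism. We therefore ask:

> *Which prices can be made arbitrage-free by some mechanism?*

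We call such prices *sustainable*.

***Desiderata and Challenges.*** If all buyers want the same thing at different noise levels, known couplings [6–9] nest the releases so that averaging is useless. The difficulty comes from another feature of [1]: each buyer selects an error function. Buyers with different test points need accuracy in different directions, and their versions are not nested. Independent noise can be averaged away, while shared noise can be cancelled by subtracting one purchase from another. Moreover, a buyer can open many accounts. A single joint distribution of the noise must therefore defeat every combination of sales at once.

***Our Solution.*** We work with quadratic error functions and, as in [1], with purchases that are chosen before the answers are seen. Our impossibility results cover every mechanism that keeps its accuracy promises, including biased, data-dependent and stateful ones. Our constructions use Gaussian noise and need no buyer identities. They resist every attack, linear or not, that is unbiased or is judged by its worst-case error over all models.

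The limit on prices turns out to depend on how the price compares different tasks. For some prices, correlated noise removes the limit entirely. For others, no mechanism improves on subadditivity. Every intermediate exponent also occurs.

***Summary of Contributions.***

- We characterize the sustainable prices among those that are rotation-invariant and left-continuous (Theorem 3). A mechanism driven by one secret Brownian path sustains each of them.
- For single predictions priced through an $\ell_r$ norm, in dimension at least two, we find what replaces the theorem of [1]: subadditivity in the precision raised to the power $1/|1-2/r|$ (Theorem 4). This is exact for $1\le r<2$ and $r=\infty$. For $2<r<\infty$ it is exact for power laws, and within a factor of 2 in price otherwise. For $r=2$ only monotonicity remains.
- For prices with closed convex sublevel sets and finite menus, we solve the noise design problem within a factor of 11 in error, compared with all mechanisms (Theorem 7). The factor does not depend on the dimension, the menu or the number of purchases.
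- For any family of norms, we show that the supremum of the exponents sustainable with a constant slack is $1+1/c$. Here $c$ is the growth exponent of an approximate factorization norm (Theorem 8).

***Outline.*** Section 2 reviews earlier work and Section 3 sets up the market. Section 4 gives the explicit mechanisms and characterizations. Section 5 studies noise optimization and Section 6 revenue optimization. Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

***Pricing Queries and Models.*** Li et al. [2] show that $f(q)^2/\delta$ is an arbitrage-free price for a linear query $q$ with variance $\delta$ exactly when $f$ is a semi-norm. They also show that no price decays faster than $1/\delta$. The conditions of [1] are used in later model markets such as Dealer [3]. Wu et al. [4] optimize over general experiments when buyers may combine purchases. The analyses in [1, 2, 4] take different sales to be independent given the data, and we remove this assumption. Revenue maximization has also been studied for exact queries [5], and for Gaussian data when each buyer takes a single product [18].

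***Correlated Noise.*** Releases of one statistic at several noise levels can be coupled so that a coalition learns no more than its best informed member [6–9]. The Brownian form of this coupling appears in [8], and [9] mentions data markets as an application. Section 4.1 builds on this idea and extends it to releases that are not comparable. Factorization mechanisms [11, 12] correlate the noise of different queries, but they protect the whole transcript. We must protect each affordable subset, at a level that depends on its price. Dwork, Naor and Vadhan [10] prove worst-case limits for private mechanisms whose answers are coordinated only through an initial state.

***Mathematical Tools.*** The pooled profile in Lemma 2 is a supremum in Olson's spectral order [13]. Theorem 4 uses complex interpolation [14]. The minimum-norm argument in Theorem 7 is of the kind used for dimension-free Helly theorems [16]. Approximate factorization norms appear in communication complexity [17] and local privacy [11]. Pisier [15] relates a similar quantity to interpolation with Hilbert space, and his work suggested the form of Theorems 4 and 8.

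## 3 Model-based Pricing Framework

### 3.1 Market Setup and Agents

***Seller.*** The seller's dataset $D$ determines an optimal model $h^*\in\mathbb R^d$.

***Buyer.*** A buyer has an $m\times d$ matrix $X$ of test points and an error budget $\delta$. She wants a model $\hat h$ with $\mathbb E\|X(\hat h-h^*)\|^2\le\delta$. We call $Q=X/\sqrt\delta$ a *version*. Selling $Q$ means delivering a random $y\in\mathbb R^m$ with

$$\mathbb E\|y-Qh^*\|^2\le 1. \tag{1}$$

A model gives such an answer through $y=Q\hat h$, and an answer gives such a model by least squares.

The number of rows $m$ is fixed. The *full market* has $m=d$ and contains every quadratic error function. The versions of [1] under square loss are $Q=I/\sqrt\delta$. The *prediction market* has $m=1$, and we write its versions as vectors $q$.

***Broker.*** The broker posts a finite price $p(Q)\ge0$ for every version, with $p(0)=0$. Versions with the same *task matrix* $A=Q^TQ$ differ only by an orthogonal transformation of the answer. We require them to have the same price, which we also write as $p(A)$.

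### 3.2 Agent Interaction Model

**Definition 1.** A *mechanism* assigns to every dataset and every finite list of sales $Q_1,\dots,Q_N$, with repetitions allowed, a joint distribution of answers $y_1,\dots,y_N$ that each satisfy (1).

A mechanism may thus add any noise, quantize, or retrain on subsamples. It may even see the whole list in advance. It does not know who bought what, so any subset $S$ of the sales may be pooled. We call $S$ a *basket* and write $p(S)=\sum_{i\in S}p(Q_i)$.

### 3.3 Pricing Function Desiderata

Given $m\times m$ matrices $L_i$, we say that the basket $S$ *replicates* $Q_0=\sum_{i\in S}L_iQ_i$ with error $\mathbb E\|\sum_{i\in S}L_iy_i-Q_0h^*\|^2$.

**Definition 2** (Arbitrage). Let $\kappa>0$. There is *arbitrage of strength $\kappa$* in a dataset if some basket $S$ replicates a version $Q_0$ with error at most $1/\kappa$, and $p(S)<p(Q_0)$.

Strength 1 is ordinary arbitrage. Ruling out a strength $\kappa>1$ allows a slack of $\kappa$ in the error.

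**Definition 3** (Sustainability). A price is *$\kappa$-sustainable* if some mechanism has no arbitrage of strength $\kappa$ for any list of sales and any dataset. It is *sustainable* if it is 1-sustainable.

Allowing only linear attacks makes the impossibility results stronger. It costs nothing in our constructions, by the following form of a classical fact about Gaussian linear models.

**Lemma 1.** *Suppose that the errors $y_i-Q_ih^*$ are jointly Gaussian and centered, with a law that does not depend on $h^*$. Let $g$ be any estimator of $Q_0h^*$ from a basket. Suppose that either $g$ has mean squared error at most $e$ for all $h^*\in\mathbb R^d$, or $g$ is unbiased for all $h^*\in\mathbb R^d$ and has mean squared error at most $e$ for one of them. Then the basket replicates $Q_0$ with error at most $e$.*

## 4 Noisy Model Generation

### 4.1 The Spectral Brownian Mechanism

A *profile* is an orthonormal basis $e_1,\dots,e_d$ together with precisions $x_1,\dots,x_d\in[0,\infty]$. It *serves* a task matrix $A$ if

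$$\sum_l \frac{e_l^TAe_l}{x_l}\le 1 .$$

Here $0/0=0$, $a/0=\infty$ for $a>0$, and $a/\infty=0$.

The broker draws one secret standard Brownian motion $W$ in $\mathbb R^d$ and uses it for all sales. To sell $Q$, she takes a profile that serves $Q^TQ$ and returns

$$\hat h=\sum_{l:\,x_l>0}\Big\langle e_l,\;h^*+\frac{W(x_l)}{x_l}\Big\rangle e_l, \tag{2}$$

with no noise when $x_l=\infty$. Thus each direction is read from the same path at its own time. The errors along the $e_l$ are independent with variances $1/x_l$, and $Qe_l=0$ whenever $x_l=0$. Hence $y=Q\hat h$ satisfies (1).

Under this mechanism, pooling adds directions but does not add precisions.

**Lemma 2.** *For any basket answered by (2), there is a pooled profile $(f_k,\bar x_k)_{k\le d}$ with two properties.*

1. *Its positive precisions can be split into groups, one per sale, so that each group is a sub-multiset of the precisions of that sale.*
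2. *It serves the task matrix of every version that the basket replicates with error at most 1.*

*Proof.* List all pairs $(e,x_e)$ with $x_e>0$ from the profiles in the basket, in nonincreasing order of $x_e$. Apply Gram–Schmidt and discard the dependent vectors. Each new vector $f_k$ inherits the precision $\bar x_k$ of the pair that produced it. Complete the basis with vectors of precision 0. Property 1 is immediate. Each listed $e$ lies in the span of the vectors produced up to its turn, so

$$\langle e,f_k\rangle\ne0\ \Longrightarrow\ x_e\le\bar x_k. \tag{3}$$

A row of a replicated version has the form $q=\sum_e\alpha_ee$, and the error in this row is $\sum_{x_e<\infty}\alpha_e\langle e,W(x_e)\rangle/x_e$. Its variance is $\int_0^\infty\|g(t)\|^2dt$, where

$$g(t)=\sum_{e:\ t<x_e<\infty}\frac{\alpha_e}{x_e}\,e .$$

Suppose that $0<\bar x_k<\infty$. By (3), the function $\langle g(t),f_k\rangle$ vanishes for $t\ge\bar x_k$ and has integral $\langle q,f_k\rangle$. By Cauchy–Schwarz, its square has integral at least $\langle q,f_k\rangle^2/\bar x_k$. If $\bar x_k=0$, then $\langle q,f_k\rangle=0$. So the variance is at least $\sum_k\langle q,f_k\rangle^2/\bar x_k$. Summing over the rows gives property 2. □

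### 4.2 Arbitrage for Rotation-invariant Prices

A price is *rotation-invariant* if $p(OAO^T)=p(A)$ for all orthogonal $O$. Like the isotropic noise of [1], such a price favors no direction of the model. It is *left-continuous* if $p(\mu A)\to p(A)$ as $\mu\uparrow1$.

**Theorem 3.** *A rotation-invariant, left-continuous price on the full market is sustainable if and only if the following hold for all $A,A'\succeq0$ and $0<\lambda<1$:*

1. *If $A\preceq A'$, then $p(A)\le p(A')$.*
2. *$p(\lambda A+(1-\lambda)A')\ge\min\{p(A),p(A')\}$.*
3. *If $AA'=0$, then $p(\lambda A+(1-\lambda)A')\le p(A)+p(A')$.*

*In that case it is sustained by (2), with a profile that depends only on $p$ and on the version sold.*

Condition 2 holds because a model that is accurate on a mixture of two test sets is accurate on one of them. Condition 3 holds because models for orthogonal subspaces can be put side by side. The theorem says that correlated noise can eliminate every other constraint.

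**Example 1.** The price $F(\operatorname{tr}A)$ is sustainable for every nondecreasing, left-continuous $F$ with $F(0)=0$.

**Example 2.** For every $s>0$, the price $p(A)=(\operatorname{tr}A^{s/(s+1)})^{s+1}$ is sustainable. The trace is monotone and concave in $A$, and condition 3 is Hölder's inequality. A model with average error $1/x$ over $k$ orthogonal directions costs exactly $k\,x^s$. For $s>1$, independent noise cannot sustain this price. For $d\ge2$, nested releases cannot sustain it either, since one of two equally priced orthogonal predictions would then supply the other.

### 4.3 Arbitrage for Norm-based Prices

We now turn to the prediction market and to prices that depend on $\|q\|_r$, as in [2]. Recall that $q$ includes the factor $1/\sqrt\delta$, so that $\|q\|_r^2$ is proportional to the precision.

**Theorem 4.** *Let $d\ge2$, $1\le r\le\infty$ and $r\ne2$. Put $\beta=|1-2/r|$ and $z(q)=\|q\|_r^{2/\beta}$. Consider the price $p(q)=F(z(q))$ on the prediction market.*

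1. *If $F$ is nondecreasing and subadditive, then $p$ is sustainable. One Gaussian mechanism works for all such $F$.*
2. *If $r<2$ or $r=\infty$, the converse holds.*
3. *If $2<r<\infty$ and $p$ is sustainable, then $F(2z)\le2F(z)$ for all $z$, and $F/2\le G\le F$ for some nondecreasing subadditive $G$.*

*For $r=2$, the price $F(\|q\|_2^2)$ is sustainable if and only if $F$ is nondecreasing. In particular, for all $r\in[1,\infty]$ and $s>0$, the price $\|q\|_r^{2s}$ is sustainable if and only if $s\,|1-2/r|\le1$.*

For example, with $r=4$ or $r=4/3$ the broker can charge four times as much for halving the error, and no more. With $r=1$ or $r=\infty$ she can charge only twice as much, whatever mechanism she uses.

The mechanism draws a fraction $\beta$ of the noise variance afresh for each sale. The rest is read from one secret Gaussian process indexed by $q$, whose covariance is given in (7).

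## 5 Noise Optimization

We next drop all symmetry assumptions and look for the best mechanism for a given price.

### 5.1 Quasi-convex Prices

We call $p$ *quasi-convex* if every set $\{Q:p(Q)\le t\}$ is closed and convex. In the prediction market this includes every nondecreasing, left-continuous function of a semi-norm that vanishes at 0, and finite maxima of such functions.

A *gauge* is a pair $(\Phi,B)$, where $\Phi$ is a $d\times m$ matrix and $B>0$. It expresses the rule that a version which reveals enough along $\Phi$ costs at least $B$. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 5.** *A price is quasi-convex if and only if there is a family of gauges such that*

$$p(Q)=\sup\{B_j:\ \|Q\Phi_j\|_*>1\},\qquad \sup\emptyset=0. \tag{4}$$

*Proof.* The sublevel sets of (4) are intersections of closed convex sets. Conversely, let $0<B<p(Q)$. The set $K=\{p\le B\}$ is closed and convex and contains 0. So some $\Phi$ satisfies $\operatorname{tr}(Q'\Phi)\le1<\operatorname{tr}(Q\Phi)$ for all $Q'\in K$. Since $K$ is invariant under left multiplication by orthogonal matrices, $\|Q'\Phi\|_*\le1$ on $K$. The family of all gauges obtained in this way gives (4). □

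Fix a mechanism, a dataset and a list of sales. Factor the second-moment matrix of the stacked errors as $VV^T$, and let $V_i$ be the rows of $V$ that belong to sale $i$. A replication then has error $\|\sum_iL_iV_i\|_F^2$. Define the *leakage* of a basket along gauge $j$ by

$$J_j(S)=\min\{\|U\|_F^2:\ V_iU=Q_i\Phi_j\text{ for all }i\in S\},$$

with $\min\emptyset=\infty$.

**Lemma 6.** *Under the price (4), there is arbitrage of strength $\kappa$ if and only if $J_j(S)>\kappa$ for some $j$ and some $S$ with $p(S)<B_j$.*

*Proof.* Given an arbitrage, some gauge has $B_j>p(S)$ and $\|Q_0\Phi_j\|_*>1$. Every feasible $U$ then satisfies

$$1<\Big\|\Big(\sum_iL_iV_i\Big)U\Big\|_*\le\|U\|_F/\sqrt\kappa,$$

so $J_j(S)>\kappa$.

Conversely, let $J=J_j(S)>\kappa$, and stack the matrices of the basket as $Q_S$ and $V_S$. If $J<\infty$, the minimizer has the form $U=V_S^TL^T$. Then $\|LV_S\|_F^2=\operatorname{tr}(LQ_S\Phi_j)=J$. After we divide $L$ by $\sqrt{\kappa J}$, the error is $1/\kappa$ and the trace exceeds 1. If $J=\infty$, some $L$ has $LV_S=0$ and $LQ_S\Phi_j\ne0$, and we take a large multiple of it. In both cases the replicated version costs at least $B_j>p(S)$. □

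### 5.2 Approximating the Best Mechanism

Lemma 6 gives exponentially many constraints. We now replace them by constraints that involve one version at a time. Let $Q_1,\dots,Q_N$ be a menu with prices $p_i=p(Q_i)$, and let $\gamma>0$. We seek matrices $V_i,M_i$ with $m$ rows and $U_j,T_{ij}$ with $m$ columns such that

$$
\begin{aligned}
&Q_i\Phi_j=V_iU_j+M_iT_{ij}\quad\text{and}\quad\|T_{ij}\|_F^2\le5\gamma\,p_i/B_j&&\text{whenever }p_i<B_j,\\
&\|V_i\|_F^2\le1,\qquad\|M_i\|_F^2\le1,\qquad\|U_j\|_F^2\le\gamma&&\text{for all }i,j.
\end{aligned}\tag{5}
$$

These constraints are linear in $\gamma$ and in the Gram matrix of the rows of $V_i,M_i$ and the columns of $U_j,T_{ij}$. So (5) is a semidefinite program. If there are finitely many gauges, its size is polynomial in their number, in $N$ and in $m$.

A solution defines a mechanism. Let $\lambda=\sqrt5/(1+\sqrt5)$. The broker draws one secret standard Gaussian vector $\xi$. For each sale of $Q_i$ she draws a fresh standard Gaussian vector $\xi'$ and returns

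$$y=Q_ih^*+\sqrt{1-\lambda}\;V_i\,\xi+\sqrt\lambda\;M_i\,\xi'. \tag{6}$$

**Theorem 7.** *Let $p$ be a quasi-convex price, written as in (4). Fix a finite menu and $\gamma>0$.*

1. *If (5) is infeasible, then every mechanism has arbitrage of strength $\gamma$ in every dataset, on the list that sells each version of the menu once.*
2. *If (5) is feasible, then (6) has no arbitrage of strength $11\gamma$ on any list of sales from the menu.*

*In both statements the target of the arbitrage may be any version, on the menu or not.*

The main step is the first statement. Each affordable basket has its own matrix $U$ that certifies low leakage. We show that the certificate of one well-chosen cheap basket nearly works for every affordable version, with a squared correction proportional to the price of that version.

### 5.3 The Steepest Price for a Family of Norms

Let $\mathcal X$ be a family of norms on spaces $\mathbb R^d$, where $d$ may vary. Let $s^*(\mathcal X)$ be the supremum of the exponents $s$ for which one finite $\kappa$ makes $\|q\|^{2s}$ a $\kappa$-sustainable price on the prediction market for every norm in $\mathcal X$.

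For $0<\eta\le1$, let $\Gamma(\eta)$ be the infimum of the numbers $\Gamma$ with the following property. For every norm in $\mathcal X$ and every finite subset $E$ of its unit ball, there are Euclidean vectors with $\|v(q)\|\le1$ and $\|u(\phi)\|\le\Gamma$ such that

$$|\langle q,\phi\rangle-\langle v(q),u(\phi)\rangle|\le\eta$$

for all $q\in E$ and all $\phi$ in the dual unit ball. This is the approximate factorization norm of the duality pairing. Let $c(\mathcal X)\in[0,\infty]$ be the infimum of the $c'>0$ for which $\eta^{c'}\Gamma(\eta)$ is bounded.

**Theorem 8.** *For every family of norms, $s^*(\mathcal X)=1+1/c(\mathcal X)$.*

So a superlinear power law is possible with a constant slack exactly when $\Gamma(\eta)$ grows at most polynomially in $1/\eta$.

**Example 3.** For the $\ell_r$ norms in all dimensions, with $r\neq 2$, we have $s^*=1/\beta$. Thus a constant slack does not improve the exponent of Theorem 4. To see this, let $k$ be a power of two and let $H$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$. Combining $k$ answers by an orthogonal matrix preserves their total error, so one of the combinations has error at most 1. For $r<2$, turn the standard basis into the rows of $H$. For $r>2$, do the reverse. In both cases $k$ purchases multiply $\|q\|_r^2$ by $k^\beta$. Hence $(k^\beta/\kappa)^s\le k$ for all such $k$, which gives $s\le1/\beta$.

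## 6 Revenue Optimization

We finally return to the revenue problem of [1]. There are precisions $0<a_1<\dots<a_n$ with demands $b_j\ge0$ and valuations $v_j\ge0$. The seller chooses the prices $p_j=p(a_jI)$ of the isotropic task matrices to maximize $\sum_jb_jp_j\mathbf 1_{p_j\le v_j}$. This case needs only the nested coupling of [7–9]. We record it to show how much revenue the choice of mechanism can affect.

**Proposition 1.** *The optimum over sustainable prices can be computed in $O(n^2)$ time. It equals $\sum_jb_jv_j$ if the valuations are nondecreasing. It is at most $n$ times the optimum over monotone subadditive prices, and the factor $n$ cannot be improved.*

*Proof.* A sustainable price vector must be nondecreasing. By Example 1 with a step function, every nonnegative nondecreasing vector is sustainable. This proves the second claim.

Round each price up to the next valuation, or down to the largest valuation if it exceeds all of them. This preserves the order and loses no revenue. So the recursion $R(j,t)=b_jt\mathbf 1_{t\le v_j}+\max_{t'\le t}R(j-1,t')$, with $R(0,\cdot)=0$ and $t,t'$ ranging over the valuations, finds the optimum. With prefix maxima it takes $O(n^2)$ time.

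The constant price $v_j$ earns at least $b_jv_j$, which gives the factor $n$. For tightness, take all $a_j\in[1,2]$, $v_j=M^j$ and $b_j=M^{-j}$. The sustainable optimum is $n$. A monotone subadditive price has $p_n\le2p_1$. If $j$ is the first type that buys, all prices are at most $2M^j$, so the revenue is at most $1+2/(M-1)$. Now let $M\to\infty$. □

## 7 Conclusion and Future Work

We studied which arbitrage constraints survive when the broker may choose the mechanism. Under squared error, we gave an exact answer for rotation-invariant, left-continuous prices, sharp exponents for norm-based prices, and a constant-factor answer for quasi-convex prices on finite menus.

Several questions remain open. We do not have an exact description of all sustainable curves for $2<r<\infty$, or a test for prices outside the classes above. Our guarantees do not cover buyers who adapt their purchases to earlier answers, or who exploit prior knowledge of the model. Other error functions, such as the misclassification rate, are also left to future work.

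## References

[1] L. Chen, P. Koutris, A. Kumar. Model-based pricing for machine learning in a data marketplace. arXiv:1805.11450, 2018.

[2] C. Li, D. Y. Li, G. Miklau, D. Suciu. A theory of pricing private data. arXiv:1208.5258, 2012.

[3] J. Liu et al. Dealer: an end-to-end model marketplace with differential privacy. *PVLDB*, 2021.

[4] Y. Wu, Z. Jin, Y. Fu, J. Liu, K. Ren. Arbitrage-free data pricing. arXiv:2606.10451, 2026.

[5] S. Chawla, S. Deep, P. Koutris, Y. Teng. Revenue maximization for query pricing. *PVLDB*, 2019.

[6] X. Xiao, Y. Tao, M. Chen. Optimal random perturbation at multiple privacy levels. *PVLDB*, 2009.

[7] Y. Li, M. Chen, Q. Li, W. Zhang. Enabling multilevel trust in privacy preserving data mining. *IEEE TKDE*, 2012.

[8] F. Koufogiannis, S. Han, G. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality*, 2016.

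[9] J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

[10] C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. *FOCS*, 2012.

[11] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[12] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

[13] M. P. Olson. The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice. *Proc. AMS*, 1971.

[14] J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[15] G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Memoirs AMS*, 2010.

[16] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

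[17] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

[18] A. Li, R. Ravi, K. Singh, Z. Yi, W. Zhang. How to sell high-dimensional data optimally. arXiv:2510.15214, 2025.

## A Missing Proofs

***Proof of Lemma 1.*** Stack the basket as $y=Qh+V\xi$, with $\xi$ standard Gaussian. By Jensen's inequality we may assume that $g$ is deterministic.

In the first case, give $h$ the prior $\mathcal N(0,\tau I)$. The Bayes estimator is a linear map $L_\tau$, so

$$\tau\|L_\tau Q-Q_0\|_F^2+\|L_\tau V\|_F^2\le e.$$

The pairs $(LQ,LV)$ form a closed subspace. A limit point as $\tau\to\infty$ therefore gives $L$ with $LQ=Q_0$ and $\|LV\|_F^2\le e$.

In the second case, we treat one row $q$ of $Q_0$ at a time. Let $h$ be the point where the error is at most $e$. Put $G(\xi)=g(Qh+V\xi)-\langle q,h\rangle$ and $w=\mathbb E[G\xi]$. Bessel's inequality gives $\|w\|^2\le\mathbb EG^2$.

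If $Q\phi=Vu$, unbiasedness gives $\mathbb EG(\xi+tu)=t\langle q,\phi\rangle$. Differentiating the Gaussian density at $t=0$ yields $\langle w,u\rangle=\langle q,\phi\rangle$. So the functional $\langle q,\phi\rangle-\langle w,u\rangle$ vanishes on the kernel of $(\phi,u)\mapsto Q\phi-Vu$. Hence some row vector $\ell$ satisfies $\ell Q=q^T$ and $\ell V=w^T$. These rows form the required replication. □

***Proof of Theorem 3.***

(⟹) We exhibit an attack against each violated condition.

If $A\preceq A'$, then $A^{1/2}=LA'^{1/2}$ for a contraction $L$. So one sale of $A'$ replicates $A$ with error at most 1, which gives condition 1.

Let $C=\lambda A+(1-\lambda)A'$. Put $L=A^{1/2}C^{-1/2}$ and $L'=A'^{1/2}C^{-1/2}$, with inverses taken on the range of $C$. These matrices replicate $A$ and $A'$ from one sale of $C$. Since $\lambda L^TL+(1-\lambda)L'^TL'\preceq I$, one of the two errors is at most 1. This gives condition 2.

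If $AA'=0$, let $\Pi,\Pi'$ be the projections onto the two ranges. Buy $A^{1/2}$ and $A'^{1/2}$, and combine the answers by $\sqrt\lambda\,\Pi$ and $\sqrt{1-\lambda}\,\Pi'$. This replicates $C$. The two error terms lie in orthogonal subspaces, so the total error is at most 1. This gives condition 3.

(⟸) For precisions $x\in[0,\infty]^d$, let $\psi(x)$ be the supremum of $p(C)$ over all $C$ served by a profile with precisions $x$. By rotation invariance, the basis of the profile does not matter and $\psi$ is symmetric. It is nondecreasing in each coordinate, and $\psi(0)=0$.

*Step 1: every $A$ is served by a profile with $\psi(x)\le p(A)$.* For $A=0$ take $x=0$. Otherwise let $E$ be the range of $A$, and let

$$\mathcal U=\{C\succeq0:\ \operatorname{range}C\subseteq E,\ p(C)>p(A)\}.$$

We claim that some $\Sigma\succeq0$ on $E$ has $\operatorname{tr}(A\Sigma)=1$ and $\operatorname{tr}(C\Sigma)>1$ for all $C\in\mathcal U$. If $\mathcal U$ is empty, take a multiple of the identity.

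Otherwise, $\mathcal U$ is convex by condition 2 and does not contain $A$. So there is a nonzero symmetric $\Sigma$ on $E$ with $\operatorname{tr}(C\Sigma)\ge\operatorname{tr}(A\Sigma)$ on $\mathcal U$. By condition 1, $\mathcal U$ is closed under adding positive semidefinite matrices on $E$, which forces $\Sigma\succeq0$. Since $A$ is positive definite on $E$, we can normalize $\operatorname{tr}(A\Sigma)=1$. If $C\in\mathcal U$, left-continuity gives $\mu C\in\mathcal U$ for some $\mu<1$. Hence $\operatorname{tr}(C\Sigma)>1$, as claimed.

Take an eigenbasis of $\Sigma$, with the inverse eigenvalues as precisions, and complete it with vectors of precision 0. This profile serves $A$. Any $C$ that it serves has its range in $E$ and satisfies $\operatorname{tr}(C\Sigma)\le1$, so $p(C)\le p(A)$. The mechanism uses this profile for $A$.

*Step 2: if $x'$ and $x''$ have disjoint supports, then $\psi(x'+x'')\le\psi(x')+\psi(x'')$.* Work in the standard basis, and let $C$ be served by $x'+x''$. Let $O$ be diagonal, equal to $1$ on the support of $x'$ and to $-1$ elsewhere. Put $\bar C=(C+OCO)/2$. By condition 2 and rotation invariance, $p(\bar C)\ge p(C)$.

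The matrix $\bar C$ has the same diagonal as $C$, and it is a sum $C'+C''$ of two diagonal blocks. The numbers $e'=\sum_lC'_{ll}/x'_l$ and $e''=\sum_lC''_{ll}/x''_l$ satisfy $e'+e''\le1$. Given $0<\mu<1$, choose $\lambda\in(0,1)$ with $\mu e'\le\lambda$ and $\mu e''\le1-\lambda$. Then $x'$ serves $\mu C'/\lambda$, and $x''$ serves $\mu C''/(1-\lambda)$. Condition 3 gives $p(\mu\bar C)\le\psi(x')+\psi(x'')$. Now let $\mu\uparrow1$.

*Step 3: there is no arbitrage.* Let a basket $S$ replicate $Q_0$ with error at most 1, and let $x^i$ be the precisions used for sale $i$. Property 2 of Lemma 2 gives $p(Q_0)\le\psi(\bar x)$. Property 1, Step 2, and the symmetry and monotonicity of $\psi$ give $\psi(\bar x)\le\sum_{i\in S}\psi(x^i)$. By Step 1 this is at most $p(S)$. □

***Proof of Theorem 4.*** Sales of $q=0$ are answered by 0 and can be ignored.

*Part 1.* It suffices to find a mechanism under which every replication $q_0=\sum_i\alpha_iq_i$ with error at most 1 has $z(q_0)\le\sum_iz(q_i)$.

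If $\beta=1$, use independent standard Gaussian noise. The error is $\|\alpha\|_2^2$, and the triangle and Cauchy–Schwarz inequalities give $\|q_0\|_r^2\le\|\alpha\|_2^2\sum_i\|q_i\|_r^2$, as in [2].

Now let $0<\beta<1$ and $\theta=1-\beta$. Put $r_0=1$ if $r<2$ and $r_0=\infty$ if $r>2$, so that $1/r=\beta/r_0+\theta/2$. Let $\omega_0,\omega_1$ be the harmonic measures of the two sides of the strip $0\le\operatorname{Re}\zeta\le1$, seen from $\theta$ and normalized to be probability measures. We use the following interpolation inequality [14, Lemma 4.3.2 and Theorem 5.1.1, with Jensen's inequality]. If $g$ is a bounded continuous map from the strip to $\mathbb C^d$ that is analytic inside, then

$$\|g(\theta)\|_r^2\le\Big(\int\|g(it)\|_{r_0}^2\,d\omega_0(t)\Big)^{\beta}\Big(\int\|g(1+it)\|_2^2\,d\omega_1(t)\Big)^{\theta}.$$

For $q\ne0$ and $j$ in its support, put $b_j=(|q_j|/\|q\|_r)^{r/2}$. Put $a_j=\sqrt{z(q)}\,b_j^2$ if $r<2$, and $a_j=\sqrt{z(q)}$ if $r>2$. Define

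$$f_q(\zeta)_j=\operatorname{sgn}(q_j)\,a_j^{1-\zeta}\,b_j^{\zeta},$$

and let the other coordinates be 0. In both cases $a_j^\beta b_j^\theta=\|q\|_r\,b_j^{2/r}=|q_j|$. Therefore

$$f_q(\theta)=q,\qquad\|f_q(it)\|_{r_0}^2=z(q),\qquad\|f_q(1+it)\|_2=1.$$

Using the Hermitian inner product, define

$$K(q,q')=\operatorname{Re}\int\langle f_q(1+it),f_{q'}(1+it)\rangle\,d\omega_1(t). \tag{7}$$

This is a positive semidefinite kernel with $K(q,q)=1$. The broker draws one centered Gaussian process $Z$ with covariance $K$. She answers each sale of $q$ by

$$y=\langle q,h^*\rangle+\sqrt\theta\,Z(q)+\sqrt\beta\,\xi',$$

where $\xi'$ is a fresh standard Gaussian. Each answer has variance 1.

A replication has error $e=\theta\,\alpha^TK\alpha+\beta\|\alpha\|_2^2$, where $K$ now denotes the kernel matrix of the basket. Apply the interpolation inequality to $g=\sum_i\alpha_if_{q_i}$. The first integral is at most $\|\alpha\|_2^2\sum_iz(q_i)$, and the second equals $\alpha^TK\alpha$. By the weighted AM–GM inequality,

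$$\|q_0\|_r^2\le\Big(\sum_iz(q_i)\Big)^\beta\big(\|\alpha\|_2^2\big)^\beta\big(\alpha^TK\alpha\big)^\theta\le\Big(\sum_iz(q_i)\Big)^\beta e.$$

So $e\le1$ implies $z(q_0)\le\sum_iz(q_i)$.

*Part 2.* For every $r$, scaling an answer down shows that $F$ must be nondecreasing. Let $z_1,z_2>0$ and $\alpha_i=\sqrt{z_i/(z_1+z_2)}$. Under any mechanism, the errors of the two replications $q_\pm=\alpha_1q_1\pm\alpha_2q_2$ average to at most 1, because their cross terms cancel. So one of them has error at most 1.

For $r<2$, take $q_1=z_1^{\beta/2}(1,0)$ and $q_2=z_2^{\beta/2}(0,1)$, padded with zeros. Since $r(1+\beta)/2=1$, we get $\|q_\pm\|_r^r=(z_1+z_2)^{1-r/2}$. For $r=\infty$, take $q_1=\sqrt{z_1}(1,1)$ and $q_2=\sqrt{z_2}(1,-1)$. In both cases $z(q_i)=z_i$ and $z(q_\pm)=z_1+z_2$. Hence $F(z_1+z_2)\le F(z_1)+F(z_2)$.

*Part 3.* Use the same attack with $q_1=t(1,1)$, $q_2=t(1,-1)$ and $\alpha_1=\alpha_2=1/\sqrt2$. Then $z(q_\pm)=2z(q_1)$, so $F(2z)\le2F(z)$ for all $z$.

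Following the proof of [1, Lemma 9], put $G(z)=z\inf_{0<w\le z}F(w)/w$ and $G(0)=0$. Then $G\le F$. The ratio $G(z)/z$ is nonincreasing, so $G$ is subadditive.

For monotonicity, let $z<z'$ and $0<w\le z'$. If $w\le z$, then $z'F(w)/w\ge G(z)$. If $w>z$, then $z'F(w)/w\ge F(w)\ge F(z)\ge G(z)$. So $G(z')\ge G(z)$.

Finally, for $0<w\le z$ choose an integer $k\ge0$ with $z\le2^kw<2z$. Then $F(z)\le2^kF(w)\le2zF(w)/w$, which gives $F\le2G$.

*The case $r=2$.* Use (2), with precision $\|q\|_2^2$ along $q$ and 0 elsewhere. By Lemma 2, every $q_0$ replicated with error at most 1 has $\|q_0\|_2\le\max_i\|q_i\|_2$. So monotonicity is also sufficient. □

***Proof of Theorem 7.***

*Part 1.* Suppose that some mechanism has no arbitrage of strength $\gamma$ on this list in some dataset. Take the matrices $V_i$ from its second moments, as in Section 5.1, and put $M_i=V_i$. By (1), $\|V_i\|_F^2\le1$.

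Fix a gauge and drop the index $j$. By Lemma 6, $J(S)\le\gamma$ whenever $p(S)<B$. Among these baskets, choose $S^*$ to maximize

$$J(S)-5\gamma\,p(S)/B.$$

The empty basket has value 0, so $p(S^*)\le B/5$. Let $U$ attain $J(S^*)$. Then $\|U\|_F^2\le\gamma$.

For each $i$ with $p_i<B$, we find $U'$ with $V_iU'=Q_i\Phi$ and $\|U'-U\|_F^2\le5\gamma p_i/B$. There are three cases.

- If $i\in S^*$, take $U'=U$.
- If $i\notin S^*$ and $p_i<4B/5$, then $S^*\cup\{i\}$ costs less than $B$. Let $U'$ attain its leakage. The matrix $U$ is the point of least norm in an affine space that contains $U'$, so $U'-U$ is orthogonal to $U$. By the choice of $S^*$,
$$\|U'-U\|_F^2=J(S^*\cup\{i\})-J(S^*)\le5\gamma p_i/B.$$
- If $4B/5\le p_i<B$, let $U'$ attain $J(\{i\})\le\gamma$. Then $\|U'-U\|_F^2\le4\gamma\le5\gamma p_i/B$.

Setting $U_j=U$ and $T_{ij}=U'-U$ for each gauge solves (5).

*Part 2.* The error of (6) is $(1-\lambda)\|V_i\|_F^2+\lambda\|M_i\|_F^2\le1$, so it is a mechanism. Let $S$ be a basket with $p(S)<B_j$, possibly with repeated versions. Its errors are linear in $\xi$ and in one fresh vector per sale.

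In the definition of $J_j(S)$, assign the block $U_j/\sqrt{1-\lambda}$ to $\xi$. Assign the block $T_{ij}/\sqrt\lambda$ to the fresh vector of each sale of $Q_i$ in $S$. By (5) this is feasible, so

$$J_j(S)\le\frac{\gamma}{1-\lambda}+\frac{5\gamma\,p(S)}{\lambda B_j}\le(1+\sqrt5)^2\gamma<11\gamma.$$

Lemma 6 completes the proof. □

***Proof of Theorem 8.*** The price $\|q\|^{2s}$ has the form (4) with the gauges $(\phi/t,\,t^{2s})$, where $t>0$ and $\phi$ is in the dual unit ball. Independent noise sustains $s=1$ for every norm, by the argument for $\beta=1$ above. So we need only consider $s>1$.

*Upper bound.* Suppose that $s$ is $\kappa$-sustainable throughout $\mathcal X$. We may assume that $\kappa\ge1$. Take a finite subset of a unit ball as the menu. By Theorem 7, the program (5) is feasible with $\gamma=\kappa$. For $t>1$, every version on the menu costs less than $t^{2s}$. Multiplying the equations of (5) by $t$ gives

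$$|\langle q_i,\phi\rangle-V_i(tU)|\le\sqrt{5\kappa}\;t^{1-s},\qquad\|tU\|\le t\sqrt\kappa,$$

where $U$ belongs to the gauge $(\phi/t,t^{2s})$. Choosing $t=(\sqrt{5\kappa}/\eta)^{1/(s-1)}$ shows that $\Gamma(\eta)=O(\eta^{-1/(s-1)})$. Hence $s\le1+1/c$.

*Lower bound.* Let $1<s<1+1/c$. Choose $c'$ and $C$ with $c'(s-1)<1$ and $\Gamma(\eta)<C\eta^{-c'}$ for all $\eta\in(0,1]$. Fix a norm in $\mathcal X$ and a finite menu of nonzero versions. We solve (5) with a $\gamma$ that depends only on $s$, $c'$ and $C$.

Let $\ell(q)$ be the integer with $2^{\ell(q)-1}<\|q\|\le2^{\ell(q)}$. For each integer $k\ge0$, apply the definition of $\Gamma$ to the vectors $2^{-\ell(q)}q$ with accuracy $\eta_k=2^{-k(s-1)}$. This gives vectors $v_k(q)$ and $u_k(\phi)$.

We work in an orthogonal sum of blocks indexed by pairs $(\ell,k)$. For every $k\geq 0$, let $V_q$ equal $v_k(q)/(k+2)$ in block $(\ell(q),k)$, and let it vanish elsewhere. Then $\|V_q\|^2\le\sum_k(k+2)^{-2}<1$.

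For the gauge $(\phi/t,t^{2s})$, let $L$ be the integer with $2^{L-1}<t\le2^L$. For every $k\geq 0$, let $U$ equal $(k+2)\,2^{L-k}u_k(\phi)/t$ in block $(L-k,k)$, and let it vanish elsewhere. Then

$$\|U\|^2\le4C^2\sum_{k\ge0}(k+2)^2\,4^{-k(1-c'(s-1))}=:\gamma_0<\infty.$$

Suppose that $p(q)<t^{2s}$. Then $k=L-\ell(q)\ge0$, and $V_q$ and $U$ meet only in block $(\ell(q),k)$. Since $\|q\|/t>2^{-k-1}$,

$$\Big|\frac{\langle q,\phi\rangle}{t}-\langle V_q,U\rangle\Big|\le\frac{2^{\ell(q)}\eta_k}{t}\le2\cdot2^{-ks}\le2^{s+1}\Big(\frac{\|q\|}{t}\Big)^s.$$

Take $M_q=1$, and let $T$ be the difference inside the absolute value. Project each $U$ onto the finite-dimensional span of the $V_q$. This solves (5) with $\gamma=\max\{\gamma_0,4^{s+1}\}$. Every finite list of sales comes from a finite menu, so by Theorem 7 the price is $11\gamma$-sustainable for every norm in $\mathcal X$. □
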